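# The Error Floor of Adam for Every Momentum Parameter: More Momentum Hurts before It Helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** With fixed momentum parameters, Adam can stall at a nonzero gradient however its step size is tuned. Guo, Xu, Yin, Jin and Yang showed that this error vanishes as the first-moment parameter $\beta_1$ tends to one, for any second-moment parameter $\beta_2$. We determine the worst-case size of the error. The answer is an explicit function of $\beta_1\in[0,1)$, $\beta_2\in[1/2,1)$, the dimension $d\ge2$, the noise level $\sigma$ and a small stabilizer $G_0$. The upper and lower bounds match up to powers of $\log(\sigma/G_0)$, and gradients need not be bounded. The error is not monotone in $\beta_1$. Momentum leaves it essentially unchanged up to $\beta_1=\sqrt{\beta_2}$. Beyond that point it grows like $G_0^{-(1-\theta)}$, where $\theta=2\log\beta_1/\log\beta_2$, even on convex problems with additive i.i.d. noise. Momentum gives a net gain only once $1-\beta_1$ is polynomially small in $G_0/\sigma$. We obtain the law both for general unbiased oracles and for Lipschitz oracles. To reach gradient norm $\epsilon$ with the other parameters fixed, the first class needs $1-\beta_1$ of order $\epsilon^2$ and the second of order $\epsilon$.

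## 1 Introduction

Adam [1] minimizes a smooth function $F$ on $\mathbb R^d$ from stochastic gradients $g_t$. Starting at $m_0=v_0=0$, it performs the coordinatewise update

$$
\text{Adam:}\quad
\begin{cases}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\\
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
x_{t+1}=x_t-\eta_t\,\dfrac{m_t}{\sqrt{v_t}+G_0},\qquad t=1,2,\dots
\end{cases}\tag{1}
$$

As in [2], we omit bias correction.

Reddi et al. [3] showed that rare large gradients can drive Adam uphill. There are two known ways to remove this error by changing the momentum parameters.

The first sends $\beta_2$ to one. For bounded stochastic gradients, Zou et al. [4] and Défossez et al. [5] obtain a residual of order $\sqrt{1-\beta_2}$ in the squared gradient norm. Zhang et al. [6] and Wang et al. [7] dispense with bounded gradients, and [6] also identifies a region of divergence for finite sums. Dereich et al. [8, 9] describe the bias on strongly convex problems through the mean update at a frozen iterate. These convergence results keep $\beta_1$ below $\sqrt{\beta_2}$.

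The second way sends $\beta_1$ to one. Guo et al. [2] prove that Adam reaches gradient norm $\epsilon$, for any $\beta_2$, when

$$1-\beta_1\le \frac{\epsilon^2G_0}{12\sigma^2(G+G_0)}.\tag{2}$$

Here $G$ bounds the stochastic gradients, and the oracle need not be continuous in $x$. Li et al. [10] extend this approach to generalized smoothness, again with polynomial dependence on $1/G_0$. The usual value of $G_0$ is $10^{-8}$, so a wide range of momentum parameters lies between $\sqrt{\beta_2}$ and (2). These bounds leave open what Adam does in that range, and whether the factor $G_0$ and the power $\epsilon^2$ are needed.

We answer these questions by computing the worst-case error throughout. The dependence on $G_0$ is real, and the two regimes above are separated by a range in which Adam is polynomially worse than it is with no momentum. The power $\epsilon^2$ is necessary for the general oracle of [2], and it improves to $\epsilon$ for a Lipschitz oracle. Table 1 compares the results.

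Several ingredients have precedents. Our hard instances use the rare-gradient device of [3]. It is known that single updates can be large when $\beta_1>\sqrt{\beta_2}$; Ferbach et al. [11] use sparse gradients to show that logarithmic-time momentum with constant $\beta_2$ violates a stability condition. Other counterexamples and lower bounds appear in [12, 13, 14], and [14] uses history-dependent oracles. To our knowledge, none of these works determines the error jointly in $\beta_1$, $\beta_2$ and $G_0$.

**Table 1.** Results on the error of Adam at small step sizes.

| Work | Momentum | Setting | Conclusion |
|---|---|---|---|
| [3] | $\beta_1<\sqrt{\beta_2}$ | convex | the error can be positive |
| [4, 5] | within $\beta_1<\sqrt{\beta_2}$ | bounded oracle | upper bound, vanishing as $\beta_2\to1$ |
| [6] | $\beta_1<\sqrt{\beta_2}$ for convergence | finite sums | convergent and divergent regions |
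| [2] | $\beta_1$ close to 1 | bounded oracle | sufficient condition (2) |
| This work | every $\beta_1$ | bounded variance | matching bounds, up to logarithms |

## 2 Notations and Preliminaries

**Notations and Definitions.** The norm $\|\cdot\|$ is Euclidean, and $\|Y\|_{L^2}=(\mathrm E\|Y\|^2)^{1/2}$. Let

$$a=1-\beta_1,\qquad b=1-\beta_2,\qquad \omega=\min\{a,b\},\qquad \alpha_k=a\beta_1^k,\qquad w_k=b\beta_2^k .$$

Along a run, write

$$\mu_t=\nabla F(x_t),\qquad \zeta_t=g_t-\mu_t,\qquad S_t=1/(\sqrt{v_t}+G_0),\qquad u_t=m_tS_t .$$

Throughout, $\beta_1\in[0,1)$, $\beta_2\in[1/2,1)$, $d\ge2$ and $0<G_0\le\sigma/C_0$, where $C_0$ is a sufficiently large absolute constant. The results are expressed through

$$\theta=\min\Big\{1,\frac{2\log\beta_1}{\log\beta_2}\Big\},\qquad \kappa=\frac{\sigma}{G_0\sqrt d},\qquad z=\kappa\sqrt b,\qquad \ell=\log\frac{\sigma}{G_0},$$

with $\theta=1$ at $\beta_1=0$. If $\theta<1$, then $\beta_1=\beta_2^{\theta/2}$, $a<b$ and $\theta\le4a/b$. If $\theta=1$, then $\beta_1\le\sqrt{\beta_2}$ and $a\ge b/2$.

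The symbols $\lesssim,\gtrsim,\asymp$ and the letters $c,C$ refer to absolute constants. Constants in $O_*(\cdot)$ may depend on $\beta_1,\beta_2,G_0,\sigma,d$, the smoothness $L$ and the initial gap $\Delta$. They do not depend on the horizon $T$ or on the particular problem.

**Definition 1.** Let $\Gamma_T=\frac1T\sum_{t=1}^T\mathrm E\|\nabla F(x_t)\|$. For a class $\mathcal C$ of problems, let $\mathcal C(\Delta)$ consist of those with $F(x_1)-\inf F\le\Delta$. The *error floor* of Adam on $\mathcal C$ is

$$\Gamma_{\mathcal C}=\sup_{\Delta>0}\ \limsup_{T\to\infty}\ \inf_{1\ge\eta_1\ge\eta_2\ge\dots>0}\ \sup_{\mathcal C(\Delta)}\ \Gamma_T .$$

This is the error that remains with unlimited time and the best deterministic non-increasing step sizes. For SGD it is zero.

We use the variance recursion of the moving average [2, 15] in its unrolled form.

**Lemma 1 (Error of the moving average).** Let $y_t=\beta y_{t-1}+(1-\beta)(\mu_t+\zeta_t)$ with $y_0=0$, where the $\zeta_t$ are martingale differences with $\mathrm E\|\zeta_t\|^2\le\sigma^2$. Then

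$$y_t-\mu_t=e_t-\beta^t\mu_1+\sum_{k=1}^{t-1}\beta^k(\mu_{t-k}-\mu_{t-k+1}),\qquad e_t=\sum_{k<t}(1-\beta)\beta^k\zeta_{t-k},$$

and $\|e_t\|_{L^2}\le\sigma\sqrt{1-\beta}$.

The identity follows by induction, and the bound by orthogonality.

## 3 A Sharp Analysis of Adam with an Arbitrary Momentum Parameter

We consider two classes of problems on $\mathbb R^d$, with $L,\sigma>0$ fixed.

**Assumption 1 (class $\mathcal U$).** The function $F$ is bounded below and $\nabla F$ is $L$-Lipschitz. The gradients are $g_t=\mathcal O(x_t;\xi_t)$ with i.i.d. seeds $\xi_t$ and a measurable oracle $\mathcal O$. For every $x$,

$$\mathrm E\,\mathcal O(x;\xi)=\nabla F(x),\qquad \mathrm E\|\mathcal O(x;\xi)-\nabla F(x)\|^2\le\sigma^2 .$$

**Assumption 2 (class $\mathcal L$).** Assumption 1 holds, and $\mathrm E\|\mathcal O(x;\xi)-\mathcal O(y;\xi)\|^2\le L^2\|x-y\|^2$ for all $x,y$.

**Remark:** Class $\mathcal U$ is the oracle model of [2] with bounded variance. We do not assume their lower bound on $S_t$. Class $\mathcal L$ contains sampling of $L$-smooth losses with bounded variance.

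Define

$$
\boxed{\;A_{\mathcal U}=\frac{\sigma^2\omega}{G_0}\cdot\frac1{(1+z)^{\theta}},\qquad
A_{\mathcal L}=\frac{\sigma^2\omega^2}{b\,G_0}\left[\frac1{1+z}+\frac1{(1+\kappa)^{\theta}}\right],\qquad
\Psi(y)=\frac{y^2}{\sigma+y}.\;}
$$

The quantity $A_{\mathcal C}$ measures how fast noisy coordinates can raise $F$, per unit of step size. The quantity $\Psi(y)$ measures how fast a gradient of size $y$ is guaranteed to lower it. The floor is where the two balance. Table 2 lists the phases.

**Table 2.** The three phases when $z\ge1$, up to absolute constants.

| Range of $\beta_1$ | $A_{\mathcal U}$ | $A_{\mathcal L}$ |
|---|---|---|
| $\beta_1\le\sqrt{\beta_2}$ | $\sigma\sqrt{bd}$ | $\sigma\sqrt{bd}$ |
| $\sqrt{\beta_2}<\beta_1<1-b/\ell$ | $\frac ab\,\sigma\sqrt{bd}\;z^{1-\theta}$ | $\frac{a^2}{b^2}\,\sigma\sqrt{bd}\,(1+b^{\theta/2}z^{1-\theta})$ |
| $\beta_1\ge1-b/\ell$ | $\sigma^2a/G_0$ | $\sigma^2a^2/(bG_0)$ |

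The exponent $\theta$ comes from the following pathwise inequality. It lets the second moment control the last $q$ gradients, and lets averaging control the older ones.

**Lemma 2.** In each coordinate, for all integers $0\le q<t$ and every real $\mu$,

$$\mu u_t\ge-U_q|\mu|-\frac{\beta_1^q\,(m_{t-q}-\mu)^2}{4G_0},\qquad\text{where } U_q^2=\sum_{k<q}\frac{\alpha_k^2}{w_k}.$$

**Theorem 1 (Upper bounds).** Take $\eta_t=T^{-1/2}$ and put $\delta_T=T^{-1/2}\log T$. There is $T_0=O_*(1)$ such that, for $T\ge T_0$,

$$\Psi(\Gamma_T)\lesssim\ell^{1/2}A_{\mathcal U}+O_*(\delta_T)\quad\text{on }\mathcal U(\Delta),$$

$$\Psi(\Gamma_T)\lesssim\ell^{7/2}A_{\mathcal L}+O_*(\delta_T)\quad\text{on }\mathcal L(\Delta).$$

**Theorem 2 (Lower bounds).** For each $\mathcal C\in\{\mathcal U,\mathcal L\}$ there are a convex $F$, a point $x_1$ and a number $\Gamma_0$ with $\Psi(\Gamma_0)\gtrsim\ell^{-2}A_{\mathcal C}$ for which the following holds. For every schedule $1\ge\eta_1\ge\eta_2\ge\dots>0$ there is an oracle in $\mathcal C$ such that, with probability at least $1/2$,

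$$\|\nabla F(x_t)\|\ge\Gamma_0\ \text{ for all }t,\qquad\text{and}\qquad F(x_t)\to\infty\ \text{ if }\textstyle\sum_t\eta_t=\infty .$$

For $\mathcal C=\mathcal L$, one oracle serves all schedules, and its noise is additive, i.i.d. and finitely supported.

Together these give the main result.

**Theorem 3 (The error floor).**

$$\ell^{-2}A_{\mathcal U}\lesssim\Psi(\Gamma_{\mathcal U})\lesssim\ell^{1/2}A_{\mathcal U},\qquad
\ell^{-2}A_{\mathcal L}\lesssim\Psi(\Gamma_{\mathcal L})\lesssim\ell^{7/2}A_{\mathcal L}.$$

Equivalently, $\Gamma_{\mathcal C}$ equals $A_{\mathcal C}+\sqrt{\sigma A_{\mathcal C}}$ up to absolute constants and powers of $\ell$.

**Remark:** The factor $\ell$ does not involve $\beta_1$, $\beta_2$ or $d$. For a fixed ratio $\sigma/G_0$, the dependence on these three parameters is therefore exact up to constants.

**Corollary 4.** Fix $\beta_2$, $\sigma$ and $d$.

1. Fix $\beta_1$ and let $G_0\to0$. If $\beta_1<\sqrt{\beta_2}$, both floors stay bounded. If $\beta_1>\sqrt{\beta_2}$, both equal $G_0^{-(1-\theta)+o(1)}$.
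2. Let $1-\beta_1=(G_0/\sigma)^r$ with $r>0$, and let $G_0\to0$. Then $\Gamma_{\mathcal U}\to\infty$ for $r<1$ and $\Gamma_{\mathcal U}\to0$ for $r>1$. For $\Gamma_{\mathcal L}$ the same transition occurs at $r=1/2$.
3. Fix $G_0$ and let $\epsilon$ be sufficiently small. Up to absolute constants and powers of $\ell$, the floor is at most $\epsilon$ if and only if
$$1-\beta_1\le\frac{\epsilon^2G_0}{\sigma^3}\quad\text{on }\mathcal U,\qquad\qquad 1-\beta_1\le\epsilon\sqrt{\frac{(1-\beta_2)G_0}{\sigma^3}}\quad\text{on }\mathcal L .$$

**Remark:** Part 1 shows that $\beta_1=\sqrt{\beta_2}$ is the exact boundary for guarantees that are uniform in the stabilizer. Beyond it, the gradient can remain arbitrarily larger than the noise. The first condition in Part 3 has the form of (2), with the almost-sure bound $G$ replaced by $\sigma$, and it is necessary as well as sufficient.

## 4 Conclusion & Discussion

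We have determined the error floor of Adam, up to logarithms, for every first-moment parameter and in two oracle models. Large momentum does repair Adam, but with a small stabilizer it must first cross a range where it amplifies the error.

The mechanism is as follows. After an isolated gradient of size $J$, the second moment decays to $G_0^2$ while part of the momentum survives. The resulting displacement scales like $J^{1-\theta}$ instead of $J$, so a sparse coordinate can move quickly uphill. A dense coordinate can compensate only by carrying a large gradient.

Some questions remain open. We have not determined the powers of $\ell$. The constants in $O_*$ are not optimized, so the results do not give the iteration complexity near the floor. The upper bounds assume bounded variance, whereas [2] allows the variance to grow with $\|\nabla F\|^2$. The lower bounds apply to that larger class as well.

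# Appendix

## A Preliminary Estimates

In Appendices A, C and D we take $\eta=T^{-1/2}$ with $T$ large. In particular, $L\eta\le aG_0/2$. We write $\operatorname{avg}$ for the average over $t\le T$. From now on, $e_t$ is the term of Lemma 1 with $\beta=\beta_1$.

Coordinatewise, $|u_t|\le b^{-1/2}+|m_t-g_t|/G_0$. Lemma 1 and $\|\mu_1\|^2\le2L\Delta$ give

$$\|u_t\|_{L^2}\le\sqrt{d/b}+\frac{2\sigma+\sqrt{2L\Delta}}{G_0}+\frac{L\eta}{aG_0}\max_{r<t}\|u_r\|_{L^2}.$$

By induction, $\|u_t\|_{L^2}=O_*(1)$. Consequently

$$\|x_t-x_r\|_{L^2}+\|\mu_t-\mu_r\|_{L^2}=O_*(\eta|t-r|),\qquad \|m_t-\mu_t-e_t\|_{L^2}=O_*(\eta+\beta_1^t).\tag{3}$$

Summing the smoothness inequality along the run gives

$$\operatorname{avg}\mathrm E\langle\mu_t,u_t\rangle\le\frac{\Delta}{\eta T}+\frac{L\eta}2\operatorname{avg}\mathrm E\|u_t\|^2=O_*(\eta).\tag{4}$$

Define

$$Q_t(y)=\frac{\|y\|^2}{\|y\|+\|\sqrt{v_t}\|+\sigma},\qquad X=\operatorname{avg}\mathrm E\,Q_t(\mu_t).$$

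Minkowski's inequality yields

$$\|\sqrt{v_t}\|\le\|\mu_t\|+\Big(\sum_{k<t}w_k\|\zeta_{t-k}\|^2\Big)^{1/2}+\Big(\sum_{k<t}w_k\|\mu_{t-k}-\mu_t\|^2\Big)^{1/2}.$$

Thus $\mathrm E\|\sqrt{v_t}\|\le \mathrm E\|\mu_t\|+\sigma+O_*(\eta)$. By Cauchy–Schwarz, $\Gamma_T^2\le X(2\Gamma_T+2\sigma+O_*(\eta))$, so

$$\Psi(\Gamma_T)\le3X.\tag{5}$$

It remains to bound $X$. Two operations change $X$ and the left side of (4) by only $O_*(\delta_T)$, and we use them freely.

- We may discard $O_*(\log T)$ indices, because $\|\mu_t\|_{L^2}=O_*(\sqrt T)$.
- We may replace $\mu_t$ by $\mu_r$ when $|t-r|=O_*(\log T)$, by (3) and because $Q_t$ is 1-Lipschitz.

## B Proof of Lemma 2

Write $m_t=\sum_{k<q}\alpha_kg_{t-k}+\beta_1^qm_{t-q}$. By Cauchy–Schwarz, the sum has modulus at most $U_q\sqrt{v_t}$. Also $\mu y\ge-(y-\mu)^2/4$ for every real $y$. Multiply the decomposition by $\mu S_t$, and use $\sqrt{v_t}S_t\le1$ and $S_t\le1/G_0$. ∎

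## C Proof of Theorem 1 for General Oracles

### C.1 The case $a\le b$

Put $R_t=\|\mu_t\|+\|\sqrt{v_t}\|+\sigma$ and fix a coordinate. If $|m_t-\mu_t|\le|\mu_t|/2$, then $\mu_tu_t\ge\mu_t^2/(2R_t)$. Otherwise $|\mu_t|\le2|m_t-\mu_t|$, and we apply Lemma 2. In both cases,

$$\mu_tu_t\ge\frac{\mu_t^2}{2R_t}-\frac{2(m_t-\mu_t)^2}{\sigma}-2U_q|m_t-\mu_t|-\frac{\beta_1^q(m_{t-q}-\mu_t)^2}{4G_0}.$$

Sum over coordinates and use (3), (4) and $\|e_t\|_{L^2}\le\sigma\sqrt a$. For any $q=O_*(1)$,

$$X\lesssim a\sigma+U_q\,\sigma\sqrt{ad}+\beta_1^q\,\frac{a\sigma^2}{G_0}+O_*(\delta_T).\tag{6}$$

Since $G_0(1+z)\le2\sigma$, we have $a\sigma\lesssim A_{\mathcal U}$. If $z\le1$, take $q=0$, and the other terms are also $\lesssim A_{\mathcal U}+O_*(\delta_T)$.

If $z>1$, take the least $q$ with $\beta_2^{q/2}\le1/z$. Then $q\le3\ell/b$ and $\beta_1^q\le z^{-\theta}$. For $k<q$ we have $\beta_1^{2k}/\beta_2^k\le z^{2(1-\theta)}$, so $U_q\lesssim\sqrt\ell\,(a/b)z^{1-\theta}$. Using $a\le b$ and $z\sigma\sqrt{bd}=b\sigma^2/G_0$, we obtain $X\lesssim\sqrt\ell\,A_{\mathcal U}+O_*(\delta_T)$.

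### C.2 The case $a>b$

Here $A_{\mathcal U}\asymp\min\{b\sigma^2/G_0,\ \sigma\sqrt{bd}\}$. We prove each of the two bounds by averaging the noise over blocks on which $S_t$ has bounded variation.

Let $B=\lceil1/b\rceil$, so that $\beta_2^{-B/2}\le3$. Let $I_j=\{jB+1,\dots,(j+1)B\}$ and $\mu^j=\mu_{jB+1}$. Define the vector $N_j$ coordinatewise by

$$N_j=\max_{t\in I_j}\Big|\sum_{r=jB+1}^t(m_r-\mu^j)\Big|.$$

Let $M_t=\sum_{r=jB+1}^t\zeta_r$, with $M_t=0$ for $t\le jB$. Then

$$\Big|\sum_{r=jB+1}^te_r\Big|\le\frac{|e_{jB}|}a+\Big|\sum_k\alpha_kM_{t-k}\Big|.$$

Doob's inequality, the bound $1/a\le B$ and (3) therefore give

$$\|N_j\|_{L^2}\le3\sigma\sqrt B+O_*(\eta+\beta_1^{jB}).\tag{7}$$

Suppose positive numbers $p_t$ satisfy $p_t\le p_{t-1}/\sqrt{\beta_2}$ on $I_j$. Their total upward variation is at most $2p_{jB}$. Hence their total variation plus their last value is at most $5p_{jB}$. Summation by parts gives, in each coordinate,

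$$\Big|\sum_{t\in I_j}(m_t-\mu^j)p_t\Big|\le5N_jp_{jB}.\tag{8}$$

**The bound $b\sigma^2/G_0$.** Apply (8) with $p_t=S_t$. Use

$$5|\mu^j|N_j\le \frac B{12}(\mu^j)^2+\frac{75}BN_j^2,\qquad S_{jB}\le\frac3B\sum_{t\in I_{j-1}}S_t .$$

With $P_j=\sum_i\sum_{t\in I_j}(\mu_i^j)^2S_{t,i}$, this gives for $j\ge1$

$$\sum_{t\in I_j}\langle\mu^j,u_t\rangle\ge P_j-\frac12P_{j-1}-\frac{75\|N_j\|^2}{BG_0}-\frac{B\|\mu^j-\mu^{j-1}\|^2}{2G_0}.$$

We have $P_j\ge\sum_{t\in I_j}Q_t(\mu^j)$ and $\mathrm EP_0=O_*(1)$. Summing over $j$ and using (3), (4) and (7) gives $X\lesssim b\sigma^2/G_0+O_*(\delta_T)$.

**The bound $\sigma\sqrt{bd}$.** Let $m'_t=\sum_{k<t}w_kg_{t-k}$. Then $|m'_t|\le\sqrt{v_t}$. By Lemma 1, for $t\in I_j$,

$$\|m'_t-\mu^j\|_{L^2}\le\sigma\sqrt b+O_*(\eta+\beta_2^t).$$

In each coordinate with $\mu^j\ne0$, apply (8) with $p_t=\min\{S_t,2/|\mu^j|\}$. If $p_t\ne S_t$, then $|m_t'|<|\mu^j|/2$, and so $|\mu^j|\le2|m'_t-\mu^j|$. Therefore

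$$\sum_{t\in I_j}\langle\mu^j,u_t\rangle\ge\sum_{t\in I_j}Q_t(\mu^j)-10\sqrt d\,\|N_j\|-2\sum_{t\in I_j}\|m'_t-\mu^j\|\,\|u_t\|.\tag{9}$$

We bound $u_t$ by the logarithmic telescoping argument of [5]. In one coordinate, let $V_t=v_t+G_0^2$. Then

$$b\,g_t^2S_t^2\le1-\frac{\beta_2V_{t-1}}{V_t}\le\log\frac{V_t}{\beta_2V_{t-1}}.$$

Since $\mathrm EV_T=O_*(T)$, it follows that $\operatorname{avg}\mathrm E[g_t^2S_t^2]\le2+O_*(\delta_T)$. Moreover,

$$|u_t|\le\sum_{k<t}\alpha_k\beta_2^{-k/2}|g_{t-k}|S_{t-k},$$

and $\sum_k\alpha_k\beta_2^{-k/2}\le2$ because $\beta_1<\beta_2$. Young's convolution inequality gives $\operatorname{avg}\mathrm E\|u_t\|^2\le9d$ for large $T$. Now (4), (7) and (9) yield $X\lesssim\sigma\sqrt{bd}+O_*(\delta_T)$.

By (5), the theorem holds on $\mathcal U$. ∎

## D Proof of Theorem 1 for Lipschitz Oracles

If $\theta=1$, then $A_{\mathcal U}\le2A_{\mathcal L}$ and Appendix C applies. So assume $\theta<1$, which gives $\omega=a<b$. Put $M=12\sigma^2/G_0$.

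### D.1 The mean update at a frozen point

Let $g_0,g_1,\dots$ be i.i.d. real variables with mean $\mu$ and variance $s^2$. Set

$$m=\sum_{k\ge0}\alpha_kg_k,\qquad v=\sum_{k\ge0}w_kg_k^2,\qquad S=\frac1{\sqrt v+G_0},\qquad H=\mathrm E[mS].$$

The number $H$ is one coordinate of the Adam vector field of [8].

**Lemma 3.** Suppose $|\mu|\le M$ and $s\le\sigma$. Then

$$\mu H\ge\frac{\mu^2}{2(|\mu|+2\sigma)}-C\,r(s)$$

holds with each of the following choices of $r$.

- (i) $r(s)=\ell a^2s^2/(bG_0)$.
- (ii) $r(s)=\ell^{1/2}s\sqrt b+\ell^{5/2}a\,s^{2-\theta}G_0^{\theta-1}$, provided $a>b/\ell$ and $b\ell\le1/128$.

*Proof.* By Jensen's inequality, $\mathrm ES\ge1/(|\mu|+2\sigma)$.

(i) Write

$$H-\mu\,\mathrm ES=\sum_k\alpha_k\mathrm E[(g_k-\mu)S],$$

and let $q=\lceil6\ell/b\rceil$. By Cauchy–Schwarz and $S\le1/G_0$, the terms with $k<q$ have a sum of modulus at most $as\sqrt{q\,\mathrm ES/G_0}$.

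Replacing $g_k$ by zero changes $S$ by at most $\sqrt{w_k}|g_k|/G_0^2$ and makes it independent of $g_k$. Hence the remaining terms contribute at most

$$\sum_{k\ge q}a\sqrt{w_k}\,\frac{s(|\mu|+\sigma)}{G_0^2}\le\frac{2as}{\sqrt b}\,e^{-3\ell}\,\frac{|\mu|+\sigma}{G_0^2}\lesssim\frac{as}{\sqrt b}\sqrt{\frac{\mathrm ES}{G_0}}.$$

The last step uses $|\mu|+2\sigma\le14e^{2\ell}G_0$. Thus $|H-\mu\,\mathrm ES|\lesssim as\sqrt{\ell\,\mathrm ES/(bG_0)}$, and Young's inequality proves (i).

(ii) By symmetry, assume $\mu\ge0$. Let $p=32b\ell\le1/4$. Choose $\tau\ge0$ with

$$\mathrm P(|g_0|>\tau)\le p\le\mathrm P(|g_0|\ge\tau),$$

and let $\rho^2=\mathrm E\min\{g_0^2,\tau^2\}$. Then $\rho^2\ge p\tau^2$.

The variable $v$ dominates $\sum_kw_k\min\{g_k^2,\tau^2\}$. This sum has mean $\rho^2$ and independent terms in $[0,b\tau^2]$. The Chernoff bound gives $\mathrm P(v<\rho^2/2)\le e^{-p/(8b)}=e^{-4\ell}$; the event is empty if $\tau=0$. Since $\rho\le13e^{2\ell}G_0$,

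$$\rho\,\|S\|_{L^2}\le15.\tag{10}$$

Also $\mu\le\mathrm E|g_0|\le\rho+\sqrt p\,(\mu+s)$, so $\mu\le2\rho+2s\sqrt p$.

If $\mu>4s\sqrt p$, then $\mu\le4\rho$. Since $\|m-\mu\|_{L^2}\le s\sqrt a$, (10) gives $\mu H\ge\mu^2\mathrm ES-60s\sqrt a$, which suffices.

Now suppose $\mu\le4s\sqrt p$. Then $\mu\lesssim s\sqrt{b\ell}$ and $\mathrm Eg_0^2\le5s^2$. It suffices to prove

$$|H|\lesssim1+\frac{a\ell^2}{\sqrt b}\Big(\frac s{G_0}\Big)^{1-\theta}.\tag{11}$$

The part of $m$ formed by the gradients with $|g_k|\le\tau$ has $L^2$ norm at most $\rho$. By (10), it contributes at most 15 to $|H|$. For the other gradients, $\beta_1=\beta_2^{\theta/2}$ gives

$$\alpha_k|g_k|S\le\frac{\alpha_k|g_k|}{(\sqrt{w_k}|g_k|)^\theta G_0^{1-\theta}}=a\,b^{-\theta/2}\Big(\frac{|g_k|}{G_0}\Big)^{1-\theta}.$$

By Hölder's inequality, $\mathrm E[|g_0|^{1-\theta};\,|g_0|>\tau]\lesssim s^{1-\theta}p^{(1+\theta)/2}$. Summing over $k<q=\lceil2\ell/b\rceil$ gives the second term of (11). The indices $k\ge q$ contribute at most

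$$\beta_1^q\sqrt{5p}\,\frac s{G_0}\lesssim\sqrt{b\ell}\,\Big(\frac s{G_0}\Big)^{1-\theta},$$

because $\beta_1^q\le(G_0/\sigma)^\theta$. This is absorbed in (11), since $b<a\ell$. ∎

### D.2 Freezing the iterate

Let $n=\lceil2\log T/a\rceil$, and fix $t>n$. The point $\bar x=x_{t-n+1}$ is determined by $\xi_1,\dots,\xi_{t-n}$. Fix a coordinate, and let $\mu$ and $s^2$ be the mean and variance of that coordinate of $\mathcal O(\bar x;\cdot)$. Let $\mathcal E=\{|\mu|\le M\}$.

**On $\mathcal E$.** Define $\tilde g_k=\mathcal O(\bar x;\xi_{t-k})$ for $k<n$, and use fresh seeds at $\bar x$ for $k\ge n$. Form $\tilde m,\tilde v,\tilde S$ as in D.1. Set $g_r=0$ for $r\le0$. By Assumption 2 and (3),

$$\|1_{\mathcal E}(g_{t-k}-\tilde g_k)\|_{L^2}=\begin{cases}O_*(\eta n),&k<n,\\ O_*(1+k),&k\ge n.\end{cases}$$

By Minkowski's inequality, $1_{\mathcal E}(m_t-\tilde m)$ and $1_{\mathcal E}(\sqrt{v_t}-\sqrt{\tilde v})$ both have $L^2$ norm $O_*(\delta_T)$. We also have $\|1_{\mathcal E}\tilde m\|_{L^2}\le M+\sigma$ and

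$$|u_t-\tilde m\tilde S|\le\frac{|m_t-\tilde m|}{G_0}+\frac{|\tilde m|\,|\sqrt{v_t}-\sqrt{\tilde v}|}{G_0^2}.\tag{12}$$

Given $\bar x$, the $\tilde g_k$ are i.i.d. Hence $\mathrm E[1_{\mathcal E}\,\mu u_t]\ge\mathrm E[1_{\mathcal E}\,\mu H]-O_*(\delta_T)$, and Lemma 3 applies.

**On $\mathcal E^c$.** Let $W^2=\sum_{k<t}w_k(g_{t-k}-\mu)^2$, so that $\sqrt{v_t}\le|\mu|+W$. Using $\mu^2/R\ge|\mu|/2-R/16$ for $R>0$,

$$\mu u_t\ge\frac{\mu^2S_t}2-\frac{(m_t-\mu)^2}{2G_0}\ge\frac{7|\mu|}{32}-\frac{W+G_0}{32}-\frac{(m_t-\mu)^2}{2G_0}.$$

The last $n$ noises have conditional variance at most $\sigma^2$ given $\xi_1,\dots,\xi_{t-n}$. By (3), the older noises and the drift contribute $O_*(\delta_T)$ in $L^2$ to $W$ and to $m_t-\mu$. So, up to $O_*(\delta_T)$,

$$\mathrm E[1_{\mathcal E^c}W]\le\sigma\,\mathrm P(\mathcal E^c),\qquad \mathrm E[1_{\mathcal E^c}(m_t-\mu)^2]\le2\sigma^2\mathrm P(\mathcal E^c).$$

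The choice of $M$ now gives $\mathrm E[1_{\mathcal E^c}\,\mu u_t]\ge\mathrm E[1_{\mathcal E^c}|\mu|]/8-O_*(\delta_T)$.

Add the two estimates, sum over coordinates and use (4). For either admissible choice of $r$ in Lemma 3,

$$X\lesssim\sup\Big\{\sum_{i=1}^dr(s_i):\ \sum_is_i^2\le\sigma^2\Big\}+O_*(\delta_T).\tag{13}$$

### D.3 Conclusion

If $z\le1$ or $a\le b/\ell$, then $A_{\mathcal L}\asymp\sigma^2a^2/(bG_0)$. Choice (i) in (13) gives $X\lesssim\ell A_{\mathcal L}+O_*(\delta_T)$.

Otherwise $\kappa>z>1$ and $b/a<\ell$. In that case

$$\sigma\sqrt{bd}\lesssim\ell^2A_{\mathcal L},\qquad \frac{a\sigma^2}{G_0}\kappa^{-\theta}\lesssim\ell A_{\mathcal L}.$$

If $b\ell>1/128$, then $z^{-\theta}\lesssim\sqrt\ell\,\kappa^{-\theta}$. So $A_{\mathcal U}\lesssim\ell^{3/2}A_{\mathcal L}$, and Appendix C suffices. If $b\ell\le1/128$, use choice (ii). By Hölder's inequality, the supremum in (13) is at most

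$$\ell^{1/2}\sigma\sqrt{bd}+\ell^{5/2}\frac{a\sigma^2}{G_0}\kappa^{-\theta}\lesssim\ell^{7/2}A_{\mathcal L}.$$

Apply (5) to finish. ∎

## E Proof of Theorem 2

A *source* with noise level $s$ is a bounded real process $g_t$ whose conditional law given the past has finite support, a constant mean $\mu>0$, and variance at most $s^2$. Feed it to the moment recursions in (1). Its *ascent rate* is the almost-sure limit of $-\frac1T\sum_{t\le T}\mu u_t$.

Our sources are concatenations of i.i.d. blocks. Extend such a source to negative times. The updates computed from the infinite past differ from the actual ones by a geometrically decaying amount. By the ergodic theorem, the ascent rate exists and equals its stationary expectation, averaged over one block. We work with the stationary version in Lemmas 4 and 5.

In these lemmas, $C_1$ and $C_2$ are large absolute constants, $s\ge C_1G_0$, and $\lambda=\log(s/G_0)$.

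### E.1 A source with memory

**Lemma 4.** Some source with noise level $s$ has ascent rate

$$\gtrsim\frac{\omega s^2}{\lambda^2G_0}\Big(1+\frac{s\sqrt b}{G_0}\Big)^{-\theta}.$$

*Proof.* Let $n=\lceil C_2\lambda/\omega\rceil$, $p=1/(8n)$ and $\mu=s/(6\sqrt n)$. There are three types of step.

- A *negative* step returns $-\mu$, except that with probability $p$ it returns a spike $(2-p)\mu/p$.
- A *silent* step returns $0$, except that with probability $p$ it returns a spike $\mu/p$.
- A *loud* step returns $\pm s$ with probabilities $(1\pm\mu/s)/2$.

Each type has mean $\mu$ and variance at most $s^2$. A block consists of $2n$ negative steps, then $2n$ silent steps, then $n$ loud steps. After a spike, all remaining steps of the block become loud. Every spike $J$ satisfies $8n\mu\le J\le16n\mu$, and hence $bJ^2\ge s^2$.

Condition on all spike times. This determines $v_t$. The conditional mean $\bar m_t$ of $m_t$ is obtained by replacing each loud value by $\mu$, and $\mathrm Eu_t=\mathrm E[\bar m_tS_t]$.

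Each block has at most one spike, at least $n$ steps before its end. Since $an,bn\ge C_2\lambda$, at the end of every block

$$\bar m\le\mu(1+32\,an\,e^{-an})\le2\mu,\qquad \mu^2\le \frac{s^2}2\le v\le s^2(1+15\,bn\,e^{-bn})\le2s^2.$$

We first bound the positive contributions to the sum of $\bar m_tS_t$ over a block.

- At negative step $j$, before any spike, $v\ge\mu^2$ and $\bar m\le-\mu+3\mu\beta_1^j$. These steps contribute at most $3\mu/(a(\mu+G_0))$. Silent steps before any spike have $\bar m<0$.
- From a spike onward, $v\ge s^2$. At $j$ steps after the spike, $\bar m\le2\mu+aJ\beta_1^j$. These steps contribute at most $26n\mu/s$.
- If there is no spike, loud step $j$ has $\bar m\le\mu$ and $v\ge s^2(1-\beta_2^j)\ge s^2bj/(1+bj)$. These steps contribute at most $3n\mu/s$.

For large $C_1$ and $C_2$, the total positive contribution is at most

$$\frac{n\mu}{\mu+G_0}\Big(\frac3{an}+\frac{26(\mu+G_0)}s\Big)\le\frac{n\mu}{16(\mu+G_0)}.$$

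With probability at least $1/2$, the block has no spike. Its last $n$ negative steps then have $\bar m\le-\mu/2$ and $v\le\mu^2+2s^2\beta_2^n\le\mu^2+G_0^2$. They contribute at most $-n\mu/(4(\mu+G_0))$. So the expected block sum is at most $-n\mu/(16(\mu+G_0))$, even without the negative contribution of the silent steps.

If $\theta<1$, we also count the silent steps of a block with no spike. At silent step $j$,

$$\bar m\le-\mu\beta_1^j/2,\qquad \sqrt v\le(\mu+G_0)\beta_2^{j/2}.$$

Let $q$ be the least integer with $(\mu+G_0)\beta_2^{q/2}\le G_0$. Then $1\le q\le n$ and $\beta_1^q\ge\frac12(1+\mu/G_0)^{-\theta}$. The steps $q\le j\le2n$ contribute at most $-\mu\beta_1^q/(8aG_0)$.

For both $\theta=1$ and $\theta<1$, the expected block sum is therefore at most

$$-\frac{c\,\mu}{\omega G_0}\Big(1+\frac{\mu}{G_0}\Big)^{-\theta}.$$

Multiply by $-\mu/(5n)$ and use $\mu\le s\sqrt b$. ∎

### E.2 Two i.i.d. sources

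**Lemma 5.** Some i.i.d. source with noise level $s$ has ascent rate

$$\gtrsim\frac{\omega^2s^2}{\lambda^2\,b\,G_0}\left[\Big(1+\frac{s\sqrt b}{G_0}\Big)^{-1}+\Big(\frac s{G_0}\Big)^{-\theta}\right].$$

*Proof.* Let $J=s/\sqrt b$, $p=b/(C_2\lambda)$ and $\gamma=\omega/(300b)$. Let $g$ equal $J$ with probability $p$, equal $-J'$ with probability $p'$, and equal $0$ otherwise, where $p'J'=(1-\gamma)pJ$. We use two choices:

- *sparse:* $J'=J/2$, so that $p'\le2p$;
- *dense:* $p'=1-p$, so that $J'\le2pJ$.

In both, $\mu=\gamma pJ$, $J'\le J/2$ and $\mathrm Eg^2\le2pJ^2\le s^2$. Let $\nu$ be the least possible value of $|g|$, which is $0$ or $J'$ respectively. Put $G_1=G_0+\nu$. For large $C_1$ and $C_2$ we have $G_1\le s/36$.

Use the notation of D.1, and let $q=\lceil2\lambda/b\rceil$. With probability at least $1-3pq$, all $g_k$ with $k<q$ have modulus $\nu$. Also $\mathrm E\sum_{k\ge q}w_kg_k^2\le2G_0^2/(C_2\lambda)$. By Markov's inequality,

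$$\mathrm P(v\le G_1^2)\ge1/2.\tag{14}$$

Let $v^{(k)}=v-w_kg_k^2$, and define the decreasing function

$$K(y)=\sum_k\alpha_k\,\mathrm E\,\frac1{\sqrt{v^{(k)}+w_ky^2}+G_0},\qquad y\ge0 .$$

By independence, $H=pJ\,[K(J)-(1-\gamma)K(J')]$.

Put $y_k=\sqrt{w_k}J=s\beta_2^{k/2}$. Let $k_0$ be the first index with $y_k<12G_1$, and let $\Sigma=\sum_{k<k_0}\alpha_k/y_k$. For $k<k_0$, on the event in (14), the denominator is at most $2y_k/3$ at $y=J'$ and at least $y_k$ at $y=J$. At $y=J$ it is always at least $\max\{y_k,G_1\}$. Hence

$$K(J')-K(J)\ge\Sigma/4,\qquad K(J)\le\Sigma+\beta_1^{k_0}/G_1.$$

With $B=\lceil1/b\rceil$ we have $y_B\ge s/3\ge12G_1$, so $k_0>B$. The $B$ indices just before $k_0$ have $y_k\le36G_1$ and $\alpha_k\ge a\beta_1^{k_0}$. Thus $\Sigma\ge a\beta_1^{k_0}/(36bG_1)$, which gives $K(J)\le37(b/\omega)\Sigma$.

It follows that $K(J)\le(1-2\gamma)K(J')$. The ascent rate therefore satisfies

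$$-\mu H\ge(\gamma pJ)^2K(J')\asymp\frac{\omega^2s^2}{\lambda^2b}\,K(J').$$

It remains to bound $K(J')$ from below, using (14).

- In the dense case, $K(J')\ge1/(4G_1)\gtrsim1/(G_0+s\sqrt b)$.
- In the sparse case with $\theta<1$, the indices $k\ge k_0$ give $K(J')\ge\beta_1^{k_0}/(28G_0)$. Here $\beta_1^{k_0}=(y_{k_0}/s)^\theta\ge(G_0/s)^\theta$.
- In the sparse case with $\theta=1$, $K(J')\ge1/(2s+4G_0)$.

Take the better of the two sources. ∎

### E.3 From sources to a convex problem

Let $C_0\ge2C_1$, and set

$$k=\min\{d-1,\lfloor\sigma^2/(2C_1G_0)^2\rfloor\},\qquad s=\frac{\sigma}{2\sqrt k}.$$

Then $k\ge1$, $C_1\le s/G_0\lesssim1+\kappa$ and $\lambda\le\ell$. In the first $k$ coordinates, place independent copies of the source of Lemma 4 (for $\mathcal U$) or Lemma 5 (for $\mathcal L$). Their total variance is at most $\sigma^2/4$. Their total ascent rate $\rho$ satisfies $\rho\gtrsim\ell^{-2}A_{\mathcal C}$.

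Define $\Gamma_0>0$ by $\Psi(\Gamma_0)=\rho/3$. In the last coordinate, use i.i.d. values $\pm r_0$ with mean $\Gamma_0$, where $r_0^2=\Gamma_0^2+\sigma^2/4$. This coordinate has variance $\sigma^2/4$ and ascent rate

$$-\frac{\Gamma_0^2}{r_0+G_0}\ge-\sqrt5\,\Psi(\Gamma_0)>-\rho .$$

Set the other coordinates to zero.

The resulting vectors $g_t$ have conditional mean $\bar g=(\mu,\dots,\mu,0,\dots,0,\Gamma_0)$. Let $D_t=-\sum_{r\le t}\langle\bar g,u_r\rangle$, with $D_0=0$. Almost surely, $D_t/t$ tends to a positive constant. Choose $Z$ such that $\inf_tD_t\ge-Z$ with probability at least $1/2$.

Let $h=\|\bar g\|^2/L$, and define

$$F(x)=\phi(\langle\bar g,x\rangle),\qquad \phi(y)=\begin{cases}y^2/(2h),&|y|\le h,\\ |y|-h/2,&|y|>h.\end{cases}$$

This function is convex, nonnegative and $L$-smooth. Its gradient equals $\bar g$ on the half-space $\langle\bar g,x\rangle\ge h$. Start at a point with $\langle\bar g,x_1\rangle=h+Z$, and let the oracle return $\nabla F(x_t)+g_t-\bar g$.

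While the iterates remain in the half-space, summation by parts gives

$$\langle\bar g,x_{t+1}-x_1\rangle=\eta_tD_t+\sum_{r<t}(\eta_r-\eta_{r+1})D_r.\tag{15}$$

On the event $\inf_tD_t\ge-Z$, the right side is at least $-\eta_1Z\ge-Z$. By induction the iterates never leave the half-space, and $\|\nabla F(x_t)\|=\|\bar g\|\ge\Gamma_0$ for all $t$.

Almost surely, $D_r\ge\varepsilon r-Z'$ for all $r$, with some $\varepsilon>0$ and $Z'<\infty$. So (15) also gives $F(x_t)\to\infty$ on this event when $\sum_t\eta_t=\infty$.

For Lemma 5 the noise is additive and i.i.d., so Assumption 2 holds. This proves the theorem for $\mathcal L$.

### E.4 Removing the memory of the oracle

For $\mathcal U$, the noise law must depend on $x_t$ alone. We perturb the last coordinate so that $x_t$ determines both the time and the history.

Fix the schedule, and consider the tree of all runs on the linear function $\langle\bar g,x\rangle$. Each level is finite. At time $t$, for each history and each unperturbed outcome, add to the last coordinate a mean-zero variable with one positive and one negative value. Both values have modulus at most $2^{-t}\sigma/4$. The total variance remains below $\sigma^2$.

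Given the history, the update in that coordinate is

$$g\mapsto\frac{\beta_1m+ag}{\sqrt{\beta_2v+bg^2}+G_0}.$$

This map is analytic near $g=\pm r_0$. If it were constant there, the square root would be affine in $g$, which forces $v=0$. That happens only at $t=1$, where $m=0$ and the map is strictly increasing. So the map is nonconstant, and it takes each value only finitely often near $\pm r_0$.

We can therefore choose the perturbation values one at a time, level by level, so that each new iterate differs from all those already constructed. At each of these countably many points, define the noise law to be that of the corresponding node. Elsewhere, let the noise be zero. This is a measurable oracle satisfying Assumption 1. The run on $F$ follows the tree as long as it stays in the half-space.

By (12) and the geometric decay of the perturbations, $D_t$ changes by at most a deterministic constant, uniformly in $t$ and in the schedule. Add this constant to $Z$. The argument of E.3 then applies, with $F$ and $x_1$ independent of the schedule. ∎

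## F Proof of Theorem 3 and Corollary 4

Letting $T\to\infty$ in Theorem 1 gives the upper bounds in Theorem 3. In Theorem 2, the initial gap depends on neither $T$ nor the schedule. Hence $\Gamma_{\mathcal C}\ge\Gamma_0/2$, and $\Psi(\Gamma_0/2)\ge\Psi(\Gamma_0)/4$ gives the lower bounds. The equivalent form follows from $\Psi^{-1}(A)\asymp A+\sqrt{\sigma A}$.

For Part 1 of the corollary, suppose first that $\beta_1<\sqrt{\beta_2}$. Then $A_{\mathcal U}\le\sigma\sqrt{bd}$. Appendix C.2 loses no logarithm. In (6), the only logarithm comes from $U_q$, and now

$$U_q^2\le\frac{a^2}{b\,(1-\beta_1^2/\beta_2)}$$

for every $q$. Thus $\Gamma_{\mathcal L}\le\Gamma_{\mathcal U}$ is bounded uniformly in $G_0$. If $\beta_1>\sqrt{\beta_2}$, both $A_{\mathcal U}$ and $A_{\mathcal L}$ are of order $G_0^{\theta-1}$ as $G_0\to0$, and Theorem 3 applies.

For Parts 2 and 3, note that $a\le b/\ell$ implies $\theta\le4/\ell$. In that range,

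$$A_{\mathcal U}\asymp\frac{\sigma^2a}{G_0},\qquad A_{\mathcal L}\asymp\frac{\sigma^2a^2}{bG_0}.$$

The choice $a=(G_0/\sigma)^r$ lies in this range for small $G_0$, which gives Part 2. For fixed $G_0$, both floors are bounded away from zero over $a>b/\ell$. So for small $\epsilon$ only the range $a\le b/\ell$ matters. Comparing the two expressions above with $\Psi(\epsilon)\asymp\epsilon^2/\sigma$ gives Part 3. ∎
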